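# Worst-Case Rates of Hybrid DL and WYL Conjugate Gradient Methods with Exact Line Search on Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the hybrid DL–WYL (WYLDL) conjugate gradient method can be slower than steepest descent in the worst case. Let the objective be $\mu$-strongly convex with an $L$-Lipschitz gradient, let $\kappa=L/\mu$, and let the line search be exact. We prove that every method whose parameter lies between zero and the larger of the WYL and Polak–Ribière parameters reaches relative error $\varepsilon$ within $\lceil(\frac14+o(1))\kappa\ln(1/\varepsilon)\rceil$ iterations as $\kappa\to\infty$. This is the constant of steepest descent, and it is the best possible for the family. The WYLDL method itself attains the corresponding rate over $N$ iterations when $1\ll N\le\kappa^{1/7}$. For the signed family $|\beta_k|\le\beta_k^{WYL}$ we find the exact worst-case linear rate for every $\kappa>1$. Its leading constant is $\frac34$.

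## 1. Introduction

Conjugate gradient (CG) methods store only a few vectors, which makes them a standard tool for large problems. They were introduced for linear systems by Hestenes and Stiefel [1] and carried over to nonlinear minimization by Fletcher and Reeves [2]. To minimize a smooth function $f$ on a Euclidean space, they generate
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1}$$
where $g_k=\nabla f(x_k)$. Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and let $c_k$ be the cosine of the angle between $g_k$ and $g_{k+1}$. The Fletcher–Reeves, Polak–Ribière [3] and Wei–Yao–Liu [4] parameters are
$$\beta^{FR}_{k+1}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta^{PR}_{k+1}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\qquad \beta^{WYL}_{k+1}=(1-c_k)\beta^{FR}_{k+1}. \tag{2}$$

Gilbert and Nocedal [5] developed the convergence theory of the truncated parameter $\beta^{PR+}=\max\{\beta^{PR},0\}$ and of the signed family $|\beta_k|\le\beta_k^{FR}$. Dai and Liao [6] introduced a correction with a weight $t\ge0$, and Yao and Qin [7] attached the same correction to the WYL parameter:
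$$\beta^{DL+}_{k+1}=\max\Big\{\frac{g_{k+1}^Ty_k}{d_k^Ty_k},0\Big\}-t\frac{g_{k+1}^Ts_k}{d_k^Ty_k},\qquad \beta^{WYLDL}_{k+1}=\beta^{WYL}_{k+1}-t\frac{g_{k+1}^Ts_k}{d_k^Ty_k}. \tag{3}$$

The convergence analysis in [7] gives no rate. In its experiments WYLDL and WYL behave almost alike, which the authors tentatively attribute to the accuracy of the line search. We study the worst-case speed in this regime of accurate searches.

## 2. Motivations and the Two Families

Let $f$ be $\mu$-strongly convex with an $L$-Lipschitz gradient. Put $\kappa=L/\mu$ and $F_k=f(x_k)-\min f$. For steepest descent with exact line search, de Klerk, Glineur and Taylor [8] proved the sharp bound
$$F_{k+1}\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2k}F_1. \tag{4}$$
Thus about $\frac14\kappa\ln(1/\varepsilon)$ steps are needed in the worst case to reach $F_{k+1}\le\varepsilon F_1$.

The closest work on CG methods known to us is by Das Gupta, Freund, Sun and Taylor [9]. Their bound for the PR method is of order $\kappa^2\ln(1/\varepsilon)$. They also give examples on which PR and FR do no better than steepest descent over a few steps. Their proof bounds the angle between $d_k$ and $-g_k$ at each step, and, as they note, such an analysis can only give rates worse than (4).

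For the WYL parameter the factor $1-c_k$ can approach 2, so a poor direction can be amplified over many steps. It is therefore natural to ask how much of (4) survives.

Under exact line search, DL+ reduces to PR+ and WYLDL reduces to WYL. These methods and all their convex combinations, with or without restarts, satisfy
$$0\le\beta_k\le\max\{\beta_k^{WYL},\beta_k^{PR}\}. \tag{5}$$
To measure the value of nonnegativity, we also consider the analogue of the signed family of [5]:
$$|\beta_k|\le\beta_k^{WYL}. \tag{6}$$

**Algorithm 1.** Fix one of the families (5) and (6). Run (1) with any parameters from that family, choosing $\alpha_k$ to minimize $f(x_k+\alpha d_k)$. If $g_k=0$, stop and set $F_i=0$ for $i\ge k$.

Theorem 6 shows that family (5) loses nothing against (4) to leading order as $\kappa\to\infty$. Its constant is optimal because the family contains steepest descent. Corollary 7 extends the estimate to WYLDL with a sufficiently accurate strong Wolfe search, where the DL term need not vanish.

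Theorems 10 and 11 show that the exact worst-case factor per step for family (6) is $r^2$, where $r\in(0,1)$ solves
$$2\kappa r^2=(\kappa-1)(1+r),\qquad\text{that is,}\qquad \kappa=\frac{1+r}{(1-r)(1+2r)}. \tag{7}$$
Since $r^2=1-\frac4{3\kappa}+O(\kappa^{-2})$, allowing negative parameters triples the leading constant.

Two limitations should be noted. First, the error term in Theorem 6 is small only for very large $\kappa$, whereas Theorem 10 is explicit for all $\kappa$. Second, sharpness over arbitrarily long runs is proved for the families only. For the single WYLDL formula we prove it over runs of length $1\ll N\le\kappa^{1/7}$ (Theorem 12), and its exact long-run rate remains open.

## 3. Convergence Analysis

**Assumption 2.** The function $f$ is $\mu$-strongly convex and its gradient is $L$-Lipschitz, where $0<\mu<L$. Its minimizer is $x^*$.

We use the interpolation theorem of Taylor, Hendrickx and Glineur [10, Theorem 4]. Finitely many triples $(x_i,g_i,f_i)$ are points, gradients and values of such a function if and only if, for all $i,j$,
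$$f_i-f_j-g_j^T(x_i-x_j)\ge Q(x_i-x_j,g_i-g_j),\qquad Q(x,g)=\frac{\|g\|^2}{2L}+\frac{L\|x-g/L\|^2}{2(\kappa-1)}. \tag{8}$$

*Exact line search.* Since $g_{k+1}^Ts_k=0$, the standard inequalities for this class give
$$2\mu F_k\le\|g_k\|^2\le2LF_k,\qquad F_k-F_{k+1}\ge\max\Big\{\frac{\|y_k\|^2}{2L},\frac\mu2\|s_k\|^2\Big\}. \tag{9}$$
Put $p_k=-d_k/\|g_k\|^2$ and $\zeta_k=\beta_{k+1}/\beta_{k+1}^{FR}$. Then
$$p_{k+1}=\frac{g_{k+1}}{\|g_{k+1}\|^2}+\zeta_kp_k,\qquad g_k^Tp_k=1,\qquad g_{k+1}^Tp_k=0. \tag{10}$$
The WYL and PR values of $\zeta_k$ are $1-c_k$ and $g_{k+1}^Ty_k/\|g_{k+1}\|^2$, respectively.

Let $h_k=p_k/\|p_k\|^2$, which is the projection of $g_k$ on the search direction, and let $m_k=\|h_k\|$. Thus $y_k^Th_k=-m_k^2$. If $\zeta_k=0$, then $h_{k+1}=g_{k+1}$. If $\zeta_k>0$, then
$$h_{k+1}=w_kg_{k+1}+(1-w_k)\frac{h_k}{\zeta_k},\qquad w_k=\frac{m_k^2}{m_k^2+\zeta_k^2\|g_{k+1}\|^2}. \tag{11}$$
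For $\zeta_k=1$ this is the shortest-vector recursion familiar from Wolfe's conjugate subgradient method [11].

Both families satisfy $|\zeta_k|\|g_{k+1}\|\le2\|y_k\|$. For PR this follows from Cauchy–Schwarz. For WYL, use $\|y_k\|\ge\|g_{k+1}\|$ when $c_k\le0$, and $\|y_k\|\ge\sqrt{1-c_k^2}\,\|g_{k+1}\|$ otherwise. Moreover, $m_k\|s_k\|=y_k^Ts_k\ge\mu\|s_k\|^2$ gives $\|y_k\|\le\kappa m_k$. Hence (10) implies
$$\|g_k\|\|p_k\|\le\sqrt{1+4\kappa^2}\le3\kappa. \tag{12}$$

Finally, if nonzero vectors $v,v'$ make an angle with cosine $c$, and $c^+=\max\{c,0\}$, then
$$(1+c^+)\|v-v'\|^2\ge(1-c^+)\|v+v'\|^2. \tag{13}$$
This is clear for $c<0$. For $c\ge0$ the two sides differ by $2c(\|v\|-\|v'\|)^2$.

We shall see that when progress is slow, consecutive gradients lie in a half-space away from the origin. The next two lemmas show that (5) then forces the gradients to change substantially on average. For a unit vector $e$, write
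$$a_k=e^Tg_k,\qquad X_k=e^Th_k,\qquad Y_k=\|y_k\|.$$

**Lemma 3.** *Suppose that (5) and (10) hold and that $a_k,a_{k+1}\ge1$. Then*
$$Y_k\ge2X_k+1-a_k, \tag{14}$$
$$Y_k^2\ge4+8\ln\zeta_k\quad\text{if }\zeta_k>0. \tag{15}$$
*If also $a_{k+2}\ge1$ and $0<X_k<\zeta_ka_{k+1}$, then*
$$Y_k^2+Y_{k+1}^2\ge8+8\ln X_k. \tag{16}$$

*Proof.* We drop the index $k$ and use a prime for $k+1$. The vector $y+2h$ has norm $Y$, and its inner product with $e$ gives (14).

*Case 1: $0<\zeta\le z:=1-c$.* We have
$$2(2-z)=\Big\|\frac g{\|g\|}+\frac{g'}{\|g'\|}\Big\|^2\ge\Big(\frac1{\|g\|}+\frac1{\|g'\|}\Big)^2\ge\frac4{\|g\|\|g'\|}.$$
Thus $\|g\|\|g'\|\ge2/(2-z)$, and (15) follows from
$$Y^2\ge2z\|g\|\|g'\|\ge\frac{4z}{2-z}\ge4z^2\ge4+8\ln z.$$

For (16), put $\xi=X/z$ and $S=\|g+g'\|\ge1+a'$. By (11), $X'\ge X/\zeta\ge\xi$. So (14) at index $k+1$ gives $S+Y'\ge2(1+\xi)$.

If $z\le1$, then $S^2\le(2-z)Y^2/z$ by (13). The Cauchy–Schwarz inequality yields
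$$Y^2+Y'^2\ge\frac z2(S+Y')^2\ge2z(1+\xi)^2\ge8X\ge8+8\ln X.$$
If $z>1$, then $Y^2=S^2+4(z-1)\|g\|\|g'\|\ge S^2+8(z-1)$. Since $S^2+Y'^2\ge4(S+Y')-8\ge8\xi$, we obtain
$$Y^2+Y'^2\ge8\xi+8(z-1)\ge8+8\ln(\xi z)=8+8\ln X.$$

*Case 2: $0<\zeta\le z:=g'^Ty/\|g'\|^2$.* The vector $2zg'-y$ has norm $Y$. For $z\ge\frac12$ this gives $Y\ge(2z-1)a'+a\ge2z$, and (15) follows. For $z<\frac12$ the right side of (15) is negative.

For (16), apply Bessel's inequality to $y$ and to $e$ in the orthogonal directions $h$ and $g'$:
$$Y^2\ge m^2+\zeta^2\|g'\|^2,\qquad 1\ge\frac{X^2}{m^2}+\frac{a'^2}{\|g'\|^2}.$$
Multiplying these gives $Y^2\ge X^2/w+\zeta^2a'^2/(1-w)$.

Put $v=X'/a'$. By (11), $w<v<1$ and $\zeta a'=(1-w)X/(v-w)$. With $u=w/(v-w)$, we get
$$\frac{vY^2}{X^2}\ge\frac vw+\frac{v(1-w)}{(v-w)^2}=2+u+\frac1u+\frac{1-v}v(1+u)^2\ge2+2\sqrt{\frac{4-3v}v}\ge8-4v.$$
Here we used $(1+u)^2\ge4u$, the arithmetic–geometric mean inequality, and $4-3v-v(3-2v)^2=4(1-v)^3\ge0$. Consequently,
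$$Y^2\ge4X^2\,\frac{2-v}v\ge4+8\ln X+4\ln\frac{2-v}v.$$
If $v\le\frac12$, the last term exceeds 4 and (16) holds. If $v>\frac12$, the last term is at least $8(1-v)$, and (14) gives $Y'\ge1+(2v-1)a'\ge2v$. Then (16) follows from $8(1-v)+4v^2\ge4$. ∎

**Lemma 4.** *Suppose that (5) and (10) hold and that $a_k\ge1$ for $j\le k\le j+n$. If $j=1$, then $\sum_{k=j}^{j+n-1}Y_k^2\ge4n$. For any $j$, if $\|g_k\|\le B$ and $\|p_k\|\le B$ in this range, then*
$$\sum_{k=j}^{j+n-1}Y_k^2\ge4n-20-56\ln B.$$

*Proof.* First let $i$ be an index in the range with $X_i>0$. By (11), all later $X_k$ in the range are positive. Divide the steps $i,\dots,j+n-1$ into blocks by cutting between $k$ and $k+1$ whenever $X_k\ge\zeta_ka_{k+1}$. At a cut, $X_{k+1}\ge a_{k+1}$. Elsewhere, $\zeta_k\ge X_k/X_{k+1}>0$.

Consider a block $l,\dots,l'$ with $l'>l$. Apply (16) to its last two steps and (15) to the others. The logarithms telescope, so
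$$\sum_{k=l}^{l'}(Y_k^2-4)\ge8\ln X_l.$$
A block consisting of a single step $l$ with $X_l\ge a_l$ has $Y_l\ge2$ by (14). Thus every block that starts with $X_l\ge a_l$ contributes a nonnegative amount. This proves the assertion for $j=1$, because $h_1=g_1$. In general only the first block can contribute a negative amount, so
$$\sum_{k=i}^{j+n-1}(Y_k^2-4)\ge\min\{-4,\,8\ln X_i\}. \tag{17}$$

Now put $Z_k=\zeta_j\cdots\zeta_{k-1}$, with $Z_j=1$, and note that $B\ge1$. Let $i\le j+n$ be the first index with $Z_i\le1/(2B^3)$, or let $i=j+n$ if there is none. Applying (15) to the steps $j,\dots,i-2$ gives
$$\sum_{k=j}^{i-1}(Y_k^2-4)\ge-8\ln(2B^3)-4.$$
If $i<j+n$, then (10) and $\zeta_k\ge0$ give $e^Tp_i\ge B^{-2}-BZ_i\ge1/(2B^2)$. Hence $X_i\ge1/(2B^4)$, and (17) applies to the remaining steps. The total loss is at most $8+8\ln(4B^7)\le20+56\ln B$. ∎

Set
$$M=\lceil\kappa^{1/6}\rceil,\qquad \eta=\frac{16M^2}{\sqrt\kappa},\qquad E=20+56\ln(3\kappa).$$

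**Lemma 5.** *Suppose that Assumption 2 holds and $\eta\le\frac12$. For Algorithm 1 with (5), and for $1\le n\le M$,*
$$F_{j+n}\le\exp\Big(-\frac{(1-\eta)(4n-E)}\kappa\Big)F_j.$$
*If $j=1$, then $E$ may be replaced by $0$.*

*Proof.* We may assume that $F_j>0$ and $\Delta:=F_j-F_{j+n}\le4nF_j/\kappa$. In particular, $F_{j+n}>0$. By (9), the sums over the $n$ steps satisfy
$$\sum\|y_i\|\le\sqrt{2nL\Delta},\qquad \sum\|s_i\|\le\sqrt{2n\Delta/\mu}.$$
Let $j\le k\le j+n$ and $D=\|x_j-x^*\|\le\sqrt{2F_j/\mu}$. Then
$$g_k^T(x_k-x_j)=\sum_{i=j}^{k-1}(g_k-g_{i+1})^Ts_i\le2n\sqrt\kappa\,\Delta\le\frac{8n^2F_j}{\sqrt\kappa},\qquad \mu D\|x_k-x_j\|\le\frac{4nF_j}{\sqrt\kappa}.$$
Strong convexity gives
$$g_k^T(x_k-x^*)\ge F_k+\frac\mu2\|x_k-x^*\|^2\ge F_j-\Delta+\frac\mu2D^2-\mu D\|x_k-x_j\|.$$
Combining these estimates, we obtain
$$g_k^T(x_j-x^*)\ge(1-\eta)F_j+\frac\mu2D^2\ge\gamma D,\qquad \gamma=\sqrt{2\mu(1-\eta)F_j}.$$

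Replacing $g_k$ and $p_k$ by $g_k/\gamma$ and $\gamma p_k$ preserves (5) and (10). By (9) and (12), Lemma 4 applies to the scaled vectors with $e=(x_j-x^*)/D$ and $B=3\kappa$. Therefore
$$\Delta\ge\frac1{2L}\sum\|y_i\|^2\ge\frac{\gamma^2}{2L}(4n-E)=\frac{(1-\eta)(4n-E)}\kappa F_j,$$
and $E$ can be omitted if $j=1$. ∎

**Theorem 6.** *There is an absolute constant $C$ such that, under Assumption 2 with $\kappa\ge2$, Algorithm 1 with (5) satisfies*
$$F_{k+1}\le\exp\Big(-\big(4-C\kappa^{-1/6}\ln\kappa\big)\frac k\kappa\Big)F_1\qquad\text{for all }k\ge1. \tag{18}$$

*Proof.* For large $\kappa$, divide the $k$ steps into groups of length $M$, the last possibly shorter. At most $k/M$ groups follow the first. Lemma 5 gives
$$F_{k+1}\le\exp\big(-(1-\eta)(4-E/M)k/\kappa\big)F_1,$$
which implies (18). For the remaining bounded range of $\kappa$, enlarge $C$ until (18) follows from $F_{k+1}\le F_1$. ∎

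We next consider the strong Wolfe conditions, with $0<\delta<\sigma<1$:
$$f(x_{k+1})\le f(x_k)+\delta g_k^Ts_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.$$

**Corollary 7.** *Suppose that Assumption 2 holds with $\kappa$ sufficiently large, and let $t\ge0$. There is $\sigma_0>0$, depending only on $\kappa$ and $t/\mu$, with the following property. Under the strong Wolfe conditions with $\sigma\le\sigma_0$, the WYLDL method generates descent directions and satisfies (18) with $F_1$ replaced by $2F_1$ and a possibly larger absolute constant $C$.*

*Proof.* Put $\tau=t/\mu$ and $\omega_k=g_k^Tp_k$. The recursion is now
$$p_{k+1}=\frac{g_{k+1}}{\|g_{k+1}\|^2}+(1-c_k)p_k+t\frac{g_{k+1}^Ts_k}{s_k^Ty_k}\,\frac{s_k}{\|g_{k+1}\|^2}. \tag{19}$$
Hence $1-2\sigma\omega_k\le\omega_{k+1}\le1+2\sigma\omega_k+\tau$. For $\sigma\le1/(8+4\tau)$, induction gives $\frac12\le\omega_k\le2+\tau$, which proves descent. Also $\mu\|s_k\|\|p_k\|\le2\omega_k$, so the argument for (12) gives
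$$\tfrac12\le\|g_k\|\|p_k\|\le1+\tau+4\kappa(2+\tau).$$

We claim that, for sufficiently small $\sigma$, every group of $M$ steps satisfies
$$F_{j+M}\le\exp\big(-(1-\eta)(4M-E-9)/\kappa\big)F_j.$$
Otherwise, take violating groups with $\sigma\to0$. Normalize $x^*=0$, $f(x^*)=0$, $\mu=1$ and $F_j=1$, and map the finitely many vectors of each group isometrically into a fixed Euclidean space. The points are bounded, and $F_k$, $\|g_k\|$ and $\|p_k\|$ are bounded above and away from zero. Pass to a convergent subsequence.

The limit satisfies (8), also with the point $x^*$, so it comes from a function satisfying Assumption 2. Its line searches are exact, and the last term of (19) tends to zero. Thus (10) holds from index $j+1$ and (12) from index $j+2$. The proof of Lemma 5 applies to the last $M-2$ steps and gives the claimed bound with 8 in place of 9, a contradiction.

Multiplying the bounds over complete groups and using $\exp(4M/\kappa)\le2$ finishes the proof. ∎

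We turn to the signed family. Define
$$R(v)=\frac{\kappa(1+2v)-1}{\kappa(1+2v)+1}\qquad(v\ge0).$$
The next estimate is contained in the proof of [8, Theorem 5.1]. We verify it with the multipliers found there.

**Lemma 8.** *Under Assumption 2, suppose that $g_{k+1}^Ts_k=0$ and $\rho=\sqrt{F_{k+1}/F_k}\in(0,1)$. Then $\rho\le R\big(c_k^+/(1-c_k^+)\big)$.*

*Proof.* Take $x^*=0$, and write $\mathbf u=(x_k,g_k)$, $\mathbf u'=(x_{k+1},g_{k+1})$ and $g_\pm=g_{k+1}\pm\rho g_k$. By (8),
$$F_k-F_{k+1}\ge Q(\mathbf u-\mathbf u'),\qquad g_k^Tx_k-F_k\ge Q(\mathbf u),\qquad g_{k+1}^Tx_k-F_{k+1}\ge Q(\mathbf u').$$
Adding these with weights $\rho$, $\rho(1-\rho)$ and $1-\rho$ gives
$$0\ge Q(\mathbf u'-\rho\mathbf u)+(1-\rho)\big[2\rho Q(\mathbf u)-g_+^Tx_k\big].$$
The first term is at least $\|g_-\|^2/(2L)$. The minimum of the bracket over $x_k$ is $(\|g_-\|^2-\kappa\|g_+\|^2)/(4\rho L)$. Therefore
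$$(1+\rho)\|g_-\|^2\le\kappa(1-\rho)\|g_+\|^2.$$
In particular $g_+\ne0$, and (13) yields $\frac{1+\rho}{1-\rho}\le\kappa\frac{1+c_k^+}{1-c_k^+}$. This is the assertion. ∎

With $r$ as in (7), we have $R(r)=r$. Put
$$\lambda=\frac{1-r^2}{1+2r},\qquad \Lambda=\frac\lambda{1-\lambda}=\frac{1-r^2}{r(2+r)},\qquad v_0=\frac{r(1+r-r^2)}{(1+r)^2}<r,\qquad U_0=\frac{v_0}{\sqrt{1+2v_0}}.$$

**Lemma 9.** *Let $|c|\le\chi<1$, $\chi\ge v_0/(1+v_0)$, $u=c^+/(1-c^+)$ and $0<\rho\le R(u)$. Then*
$$\rho\Big(\frac{\rho(1-c)}\chi\Big)^\Lambda\le r. \tag{20}$$
*If also $U\ge U_0$ and $\kappa(1-\rho^2)U^2\ge\chi^2$, then*
$$\rho\,(U_0/U)^\Lambda\le r. \tag{21}$$

*Proof.* Direct substitution of (7) gives
$$(\ln R)'(v)=\frac1{\kappa(v^2+v+rv_0)},\qquad rv_0=\frac{1-\kappa^{-2}}4,\qquad \kappa\lambda=\frac{(1+r)^2}{(1+2r)^2}=\frac1{1+r+v_0}.$$
Thus $v(\ln R)'(v)-\lambda$ is positive on $(v_0,r)$ and negative on $(r,\infty)$. Hence
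$$R(v)v^{-\lambda}\le r^{1-\lambda}\qquad(v\ge v_0). \tag{22}$$
For $0\le v\le r$ we have $\kappa\lambda(1+2v)\le2$, so
$$(\ln R)'(v)\ge\frac4{\kappa(1+2v)^2}\ge\frac{2\lambda}{1+2v}.$$
Therefore $R(v)(1+2v)^{-\lambda}$ is nondecreasing on $[0,r]$.

Inequality (20) is equivalent to $\rho((1-c)/\chi)^\lambda\le r^{1-\lambda}$. If $u\ge v_0$, this follows from (22) and $(1-c)/\chi\le1/u$. If $u<v_0$, then
$$\frac{1-c}\chi\le\frac{1+2v_0}{v_0(1+2u)}.$$
Indeed, the left side is at most $1+1/\chi$ when $c<0$, and at most $(1+v_0)/(v_0(1+u))$ when $c\ge0$. The monotonicity just proved gives $\rho((1-c)/\chi)^\lambda\le R(v_0)v_0^{-\lambda}$, and (22) applies again.

For (21) we may assume $\rho>r$, so that $c>r/(1+r)$. The quotient
$$\frac{R(u)}c=\frac{(\kappa-1)/c+\kappa+1}{\kappa+1+(\kappa-1)c}$$
decreases with $c$ and equals $1+r$ at $c=r/(1+r)$. Hence $\chi\ge c\ge\rho/(1+r)$. Define $z\in(0,1)$ by $r^2/\rho^2=r^2+(1-r^2)z$. The hypothesis on $U$ gives
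$$\frac{U^2}{U_0^2}\ge\frac Jz,\qquad J=\frac{(1+2r)(1+2v_0)}{(1+r-r^2)^2}\ge1.$$
It suffices to show that $z(\rho/r)^{2/\Lambda}\le J$.

If $r\le\frac25$, the weighted arithmetic–geometric mean inequality gives $r^2/\rho^2\ge z^{1-r^2}$. Then $z(\rho/r)^{2/\Lambda}\le z^{1-r(2+r)}\le1$.

If $r\ge\frac25$, use instead $r^2/\rho^2\ge r^{2(1-z)}$ and $-\ln r^2\le(1-r^2)/r$. These give
$$z(\rho/r)^{2/\Lambda}\le z\exp\big((2+r)(1-z)\big)\le\frac{\exp(1+r)}{2+r}.$$
In this range $v_0\ge\frac14$, because $(4v_0-1)(1+r)^2=(1-r)(4r^2+r-1)$. Also $1+r-r^2\le\frac54$, so $J\ge\frac{24}{25}(1+2r)$. The convex function $\exp(1+r)/(2+r)$ is below this linear bound at $r=\frac25$, where it is less than $1.7$, and at $r=1$, where it is less than $2.5$. It is therefore below the bound throughout. ∎

**Theorem 10.** *Under Assumption 2, Algorithm 1 with (6) satisfies*
$$F_{k+1}\le r^{2k}F_1\le\exp\Big(-\frac{4k}{3\kappa}\Big)F_1\qquad\text{for all }k\ge1.$$

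*Proof.* Let $b_k=\|p_k-g_k/\|g_k\|^2\|$. By (6) and (10),
$$b_1=0,\qquad \|p_k\|^2=b_k^2+\|g_k\|^{-2},\qquad b_{k+1}\le(1-c_k)\|p_k\|.$$
The sine of the angle between $g_k$ and $p_k$ is $b_k/\|p_k\|$. Since $g_{k+1}\perp p_k$, we have $|c_k|\le b_k/\|p_k\|$. Define
$$U_k=\max\{U_0,\sqrt{2\mu F_k}\,b_k\},\qquad V_k=\sqrt{F_k}\,U_k^\Lambda\qquad(k\ge1).$$

Consider a step with $F_{k+1}>0$, and put
$$\rho=\sqrt{F_{k+1}/F_k},\qquad b=\frac{U_k}{\sqrt{2\mu F_k}}\ge b_k,\qquad \chi=\frac b{\sqrt{b^2+\|g_k\|^{-2}}}.$$
Then $|c_k|\le\chi$ and $\|p_k\|\le b/\chi$. By (9) and $\|y_k\|\ge1/\|p_k\|$,
$$\chi\ge\frac{U_0}{\sqrt{1+U_0^2}}=\frac{v_0}{1+v_0},\qquad \kappa(1-\rho^2)U_k^2\ge\chi^2.$$
Moreover, $U_{k+1}\le\max\{U_0,\ \rho(1-c_k)U_k/\chi\}$. Lemmas 8 and 9 now give $V_{k+1}\le rV_k$. Since $U_{k+1}\ge U_0=U_1$, the first inequality follows. The second follows from
$$-\ln r^2\ge\frac{4(1-r)}{1+r}=\frac4{\kappa(1+2r)}\ge\frac4{3\kappa}.\qquad∎$$

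## 4. Worst-Case Examples

Our first example starts with the usual steepest descent step and approaches a zigzag of the type in [8, Example 5.2].

**Theorem 11.** *For every $\kappa>1$, some run of Algorithm 1 with (6) on $f(\xi_1,\xi_2)=\frac12(\mu\xi_1^2+L\xi_2^2)$ satisfies $\inf_kF_k/r^{2k}>0$.*

*Proof.* Consider positive angles $\psi_k$ such that $\theta_k:=\psi_k+\psi_{k+1}\le\pi/2$, with equality for $k=1$. Let $x_k$ be the point with gradient $g_k=G_k(\cos\psi_k,(-1)^k\sin\psi_k)$, where $G_1=1$ and
$$\frac{G_{k+1}}{G_k}=q_k:=\frac{\kappa\cos\psi_k\cos\psi_{k+1}-\sin\psi_k\sin\psi_{k+1}}{\kappa\cos^2\psi_{k+1}+\sin^2\psi_{k+1}}>0.$$
This choice gives $g_{k+1}^Ts_k=0$, and hence $g_k^Ts_k<0$. So $s_k$ is a negative multiple of the vector $p_k$ defined by $g_k^Tp_k=1$ and $g_{k+1}^Tp_k=0$.

We have $\|p_k\|=1/(G_k\sin\theta_k)$ and $p_1=g_1/G_1^2$. In the plane the recursion (10) holds automatically, with $|\zeta_k|=\sin\theta_k\cot\theta_{k+1}/q_k$. Thus we obtain a run with (6) provided that
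$$\Phi(\psi_k,\psi_{k+1},\psi_{k+2}):=q_k\tan(\theta_k/2)-\cot\theta_{k+1}\ge0.$$

With $T=\tan\psi$, equation (7) gives
$$\Phi(\psi,\psi,\psi)=\frac{\big(T^2-\frac1{1+2r}\big)\big(\kappa(1+2r)-T^2\big)}{2T(\kappa+T^2)}.$$
Define $\psi_*\in(0,\pi/4)$ by $\tan^2\psi_*=1/(1+2r)$. On an interval from $\psi_*$ to slightly beyond $\pi/4$, we have $\Phi(\psi,\psi,\psi)\ge C_1(\psi-\psi_*)$ for some $C_1>0$. Choose
$$\psi_k=\psi_*+\frac{\pi/2-2\psi_*}{1+\vartheta}\,\vartheta^{k-1}$$
with $\vartheta<1$ close to 1. Since $\Phi$ is smooth, there is a constant $C_2$, independent of $k$ and $\vartheta$, such that
$$\Phi(\psi_k,\psi_{k+1},\psi_{k+2})\ge\big(C_1-C_2(1-\vartheta)\big)(\psi_k-\psi_*)\ge0.$$
Finally, $q_k=r+O(\vartheta^k)$, so $G_k/r^k$ has a positive limit. The conclusion follows from (9). ∎

The second example concerns the WYLDL formula itself. A short initial phase with $1-c_k\approx\frac32$ builds up a large, nearly useless search direction. The method then zigzags at the speed of steepest descent.

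**Theorem 12.** *For every $A>4$ there is $N_0$ such that, whenever $N_0\le N\le\kappa^{1/7}$, the WYLDL method with exact line search satisfies*
$$F_{N+1}\ge(1-AN/\kappa)F_1>0$$
*for some starting point and some function of $O(\ln N)$ variables satisfying Assumption 2.*

*Proof.* Take $L=1$ and $H=N^{1/5}$. All asymptotic terms refer to $N\to\infty$, uniformly in $\kappa\ge N^7$.

*The gradients.* Let $e,u,w,e_1,e_2,\dots$ be orthonormal. Put $g_1=Hu$, $p_1=u/H$, and
$$g_k=\begin{cases}e+\nu_ku+H^2(e_k-e_{k-1}),&2\le k\le K,\\ e+\nu_ku+(-1)^kw,&K<k\le N+1.\end{cases}$$
Here $p_k$ follows (10) with $\zeta_k=1-c_k$, and $\nu_{k+1}$ is chosen so that $g_{k+1}^Tp_k=0$. The index $K$ is the first with $Z_K\ge H^9$, where $Z_k=\zeta_1\cdots\zeta_{k-1}$. In particular, $\nu_2=0$ and $\zeta_1=1$.

We show by induction that
$$-6H^{-3}\le\nu_k\le H,\qquad\text{and }\nu_k<0\text{ for }k>K. \tag{23}$$
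As long as (23) holds, we have
$$\zeta_i=\tfrac32+o(1)\quad(2\le i<K),\qquad \zeta_K=1-O(H^{-2}),\qquad \zeta_i=1-O(H^{-6})\quad(i>K).$$
Hence $K=O(\ln N)$. Since $NH^{-6}\to0$, we also have $(1-o(1))H^9\le Z_i\le2H^9$ for $i\ge K$. The formula $p_k=Z_k\sum_{i\le k}g_i/(Z_i\|g_i\|^2)$ then gives, for $k\ge2$,
$$0<e^Tp_k\le(2+o(1))Z_kH^{-4},\qquad u^Tp_k=(1+o(1))Z_k/H,\qquad |w^Tp_k|<e^Tp_k,$$
as well as $\|p_k\|=O(H^8)$. The orthogonality condition reads
$$\nu_{k+1}\,u^Tp_k=\begin{cases}H^4/\|g_k\|^2-e^Tp_k,&2\le k<K,\\ (-1)^kw^Tp_k-e^Tp_k,&k\ge K.\end{cases}$$
This proves (23) for $k+1$.

*Separation.* By (23), $g_i^Tg_j>0$ for $2\le i<j$, except when $j=i+1\le K$. In that case $g_i^Tg_j=-(1+o(1))H^4$, while both squared norms are $(2+o(1))H^4$.

Run (10) forward from $g_i^Tp_i=1$. For $2\le i<K$ the first step gives $1+o(1)$. All other added terms are positive, and every product of consecutive $\zeta$'s is at least $1-o(1)$. Together with $g_1^Tp_k=(1+o(1))Z_k$, this gives
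$$g_i^Tp_k\ge0.9\qquad(i\le k). \tag{24}$$
Now run (10) backward from $g_j^Tp_{j-1}=0$. For $j\le K$ the first step gives at most $\frac12+o(1)$. All other subtracted terms are positive, and $\zeta_k\ge1$ for $k<K$. Hence
$$g_j^Tp_k\le0.6\quad(k<j\le K),\qquad g_j^Tp_k\le0\quad(k<j,\ j>K). \tag{25}$$

*Interpolation.* Fix $\epsilon\in(0,1)$ with $2(2+\epsilon)/(1-\epsilon)<A$. Set $x_1=0$, $f_1=0$, $x_{k+1}=x_k-100H^4p_k$ and $f_{k+1}=f_k-\Delta_k$, where $\Delta_k=75H^4$ for $k\le K$ and $\Delta_k=2+\epsilon$ for $k>K$. For $i<j$, the left sides of (8) for the pairs $(i,j)$ and $(j,i)$ are
$$\sum_{k=i}^{j-1}(\Delta_k-100H^4g_j^Tp_k)\qquad\text{and}\qquad\sum_{k=i}^{j-1}(100H^4g_i^Tp_k-\Delta_k).$$
By (24) and (25), each summand is at least $15H^4$ if $k\le K$, and at least $2+\epsilon$ otherwise.

Since $\|x_k\|=O(H^{17})$ and $\kappa\ge H^{35}$, the right side of (8) is $\frac12\|g_i-g_j\|^2+o(1)$. This is always at most $5H^4$, and it is at most $2+o(1)$ if $i>K$. So (8) holds for these pairs.

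Add the triple
$$x^*=-(1-\epsilon)\kappa(e+u/H),\qquad g^*=0,\qquad f^*=-\tfrac12(1-\epsilon)\kappa.$$
We have $g_k^T(e+u/H)\ge1-o(1)$ for all $k$. For each pair involving the new triple, the left side of (8) is therefore at least $(\frac12(1-\epsilon)-o(1))\kappa$. The right side is $(\frac12(1-\epsilon)^2+o(1))\kappa$, so (8) holds here as well.

The interpolation theorem supplies a function of $K+3$ variables satisfying Assumption 2. By (10), the WYLDL method with exact line search generates $x_1,\dots,x_{N+1}$ on it. Since $H^4K=o(N)$,
$$1-\frac{F_{N+1}}{F_1}\le\frac{75H^4K+(2+\epsilon)N}{(1-\epsilon)\kappa/2}\le\frac{AN}\kappa$$
for all large $N$. ∎
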